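\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\lon}{\mskip1mu{:}\mskip1mu}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Equivalence of Two Techniques for
Non-Shannon-type Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaced showed that the Zhang--Yeung rule and the rule of Makarychev
\emph{et al.} are equivalent modulo balancing for the variable on which
they act. We give a short, self-contained proof. A normal form reduces
both directions to one instance of the chain rule. A single application
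of Jensen's inequality to a random hash then shows that the inequalities
involved are valid. It replaces both the Ahlswede--K\"orner lemma and
Chan's balancing theorem, and it needs no typical sequences or
quasi-uniform distributions. Chan's theorem follows as a special case.
\end{abstract}

\section{Introduction}

An information inequality is a linear constraint obeyed by the joint
entropies of every tuple of random variables. The oldest one is
$I(A\lon B|C)\ge0$, and non-negative combinations of its instances are
said to be \emph{Shannon-type}. Zhang and Yeung \cite{ZY} found the
first inequality outside this class, by a construction now called the
copy lemma \cite{DFZ}. Makarychev, Makarychev, Romashchenko and
Vereshchagin \cite{MMRV} found more, using a coding lemma of Ahlswede
and K\"orner (see \cite{CK}).

Kaced \cite{Kaced} expressed the two techniques as inference rules and
proved them equivalent modulo balancing. His proof makes one computation
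for each direction and rests on three results. The copy lemma and the
Ahlswede--K\"orner lemma justify the rules, and Chan's theorem
\cite{Chan} justifies balancing. The difficulty lies in the last two.
Chan's proof, for instance, combines random coding with an approximation
by quasi-uniform distributions \cite{ChanYeung}.

Later work brought these two results together. Mat\'u\v{s} and Csirmaz
\cite[Theorem~1, Lemma~6]{MC} derived Chan's theorem and a sufficient
version of the Ahlswede--K\"orner lemma from Mat\'u\v{s}'s convolution
theorem \cite{Matus}, which then carries the difficulty. Csirmaz
\cite{Csirmaz} showed that the Ahlswede--K\"orner method contains a
hidden use of the copy lemma. Chen \cite[Lemma~5]{Chen} recently
reproved Chan's theorem by conditioning a quasi-uniform distribution on
a colouring.

We prove Kaced's theorem using only Shannon-type inequalities, Jensen's
inequality and the additivity of variance. The two premises and their
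common conclusion are written as three inequalities, each visibly
stronger than the one before. One estimate shows that the weakest
implies the strongest. The whole argument consists of
Lemma~\ref{lem:hash}, Proposition~\ref{prop:three} and the paragraph
proving Theorem~\ref{thm:main}.

The ingredients have precedents. The chain-rule identity we use is the
one in \cite{Kaced}. The plan of copying, hashing and conditioning is
the probabilistic counterpart of \cite[Lemma~6]{MC}, and hashing is
applied to entropy vectors in \cite{Chan,Matus,KR,Chen}. The collision
estimate comes from privacy amplification \cite{BBCM,Hayashi}. Our
contribution is the shortcut: this estimate applies directly to an
arbitrary distribution, and is all that the equivalence needs.

Section~\ref{sec:bal} contains the estimate and its consequences for
balancing. Section~\ref{sec:rules} recalls the two rules, and
Section~\ref{sec:comp} proves their equivalence.

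\subsection{Preliminaries}

Logarithms are binary. Random variables take finitely many values.
(Allowing countable alphabets with finite entropies gives the same
inequalities, by truncation.) Fix a finite set of variables, and write
$V^c$ for the tuple of all those other than $V$. A \emph{form} is a real
linear combination
\[
F=\sum_T c_T H(T)
\]
over non-empty subsets $T$ of the variables. It is \emph{valid} if
$F\ge0$ for every joint distribution. For a further random variable $U$,
put
\begin{equation}\label{eq:cond}
F^U=\sum_T c_T H(T|U)=F-\sum_T c_T I(U\lon T).
\end{equation}
This is the average of $F$ over the conditional distributions given $U$.
Hence $F^U\ge0$ whenever $F$ is valid.

We single out one variable $Z$ and divide the others into two tuples $X$
and $Y$, either of which may be empty. A form is \emph{split} if it can
be written $f(X,Y)+g(Y,Z)$, that is, if none of its terms contains both
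$Z$ and a variable of $X$.

\section{Balanced Inequalities}\label{sec:bal}

\begin{definition}
Let $r_V(F)=\sum_{T\ni V}c_T$. The form $F$ is \emph{balanced for $V$}
if $r_V(F)=0$, and \emph{balanced} if this holds for all $V$. To
\emph{balance $F$ for $V$} is to subtract $r_V(F)H(V|V^c)$ from it.
\end{definition}

If $V$ is a fair bit and the other variables are constant, then $F$
takes the value $r_V(F)$. Thus
\begin{equation}\label{eq:sign}
F\text{ valid}\quad\Longrightarrow\quad r_V(F)\ge0.
\end{equation}
We also need the chain rule
\begin{equation}\label{eq:chain}
H(Z|Y)=I(Z\lon X|Y)+H(Z|XY).
\end{equation}
Its three terms have $r_Z=1,0,1$ respectively, and $r_V=0$ for every
$V\ne Z$. In particular, every split form $F$ has the normal form
\begin{equation}\label{eq:normal}
F=b+r_Z(F)\,H(Z|Y),
\end{equation}
where $b$ is split and balanced for $Z$.

\subsection{A Hashing Lemma}

The following one-shot form of Slepian--Wolf binning \cite{SW} gives a
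variable that says little about $Y$, yet nearly determines $Z$ once $Y$
is known.

\begin{lemma}\label{lem:hash}
Let $\sigma$ be the standard deviation of $\imath=-\log p(Z|Y)$. There
is a variable $U$, computed from $Z$ and independent randomness, such
that
\[
I(U\lon Y)+H(Z|YU)\le 3+\sigma .
\]
\end{lemma}

\begin{IEEEproof}
Put $h=\E\,\imath=H(Z|Y)$ and $K=\lceil 2^h\rceil\le2^{h+1}$. Let
$\varphi$ be an independent, uniformly random map from the alphabet of
$Z$ to $\{1,\dots,K\}$, and take $U=(\varphi,\varphi(Z))$. With
$e=H(\varphi(Z)|Y,\varphi)$, the chain rule gives
\begin{align*}
I(U\lon Y)&=H(\varphi(Z)|\varphi)-e\le h+1-e,\\
H(Z|YU)&=H(Z|Y,\varphi)-e=h-e.
\end{align*}
By definition $e=\E[-\log q]$, where
\[
q=\sum_{z\,:\,\varphi(z)=\varphi(Z)}p(z|Y).
\]
Fix $(Y,Z)$ and average over $\varphi$. Each $z\ne Z$ enters the sum
with probability $1/K$, so the mean of $q$ is at most
$2^{-\imath}+2^{-h}\le 2^{1-\min(\imath,h)}$. By Jensen's inequality,
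\[
e\ge\E\min(\imath,h)-1=h-\tfrac12\E|\imath-h|-1
 \ge h-\tfrac{\sigma}{2}-1 .
\]
Hence $I(U\lon Y)+H(Z|YU)\le 2h+1-2e\le3+\sigma$.
\end{IEEEproof}

\subsection{Balancing Split Inequalities}

\begin{proposition}\label{prop:three}
Let $b$ be split and balanced for $Z$, and let $\alpha\ge0$. If one of
the following is valid, then all three are:
\begin{align}
b&\ge0,\tag{$B$}\label{B}\\
b+\alpha I(Z\lon X|Y)&\ge0,\tag{$A_1$}\label{A1}\\
b+\alpha H(Z|Y)&\ge0.\tag{$A_2$}\label{A2}
\end{align}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:chain}, each line implies the next. Assume that \eqref{A2}
is valid, and fix a distribution $p$. Since $b$ is split, replacing $p$
by $p(x,y)p(z|y)$ does not change the value $\beta$ of $b$. Make this
replacement, and let $(X,Y,Z)$ now stand for $n$ independent repetitions
of the result. Then $b=n\beta$, and the standard deviation in
Lemma~\ref{lem:hash} is $\sigma\sqrt n$, with $\sigma$ independent of
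$n$. The lemma gives a Markov chain $X - Y - Z - U$ with
\[
I(U\lon Y)+H(Z|YU)\le\delta:=3+\sigma\sqrt n .
\]
Apply \eqref{eq:cond} to $b$. If $T$ contains $Z$, then
$I(U\lon T)=I(U\lon Z)$, and these terms cancel because $r_Z(b)=0$.
Otherwise $0\le I(U\lon T)\le I(U\lon XY)=I(U\lon Y)\le\delta$. So
\eqref{A2}, conditioned on $U$, yields
\[
0\le b^U+\alpha H(Z|YU)\le n\beta+(C+\alpha)\delta,
\]
where $C$ is the sum of the absolute values of the coefficients of $b$.
Divide by $n$ and let $n\to\infty$ to get $\beta\ge0$.
\end{IEEEproof}

\subsection{Balancing Arbitrary Inequalities}

Kaced left open the possibility of a more direct proof of Chan's theorem
\cite[Section~II-C]{Kaced}. The case of empty $X$ provides one.

\begin{theorem}[Chan \cite{Chan}]\label{thm:chan}
A form $F$ is valid if and only if every $r_V(F)$ is non-negative and
the balanced form $F-\sum_V r_V(F)H(V|V^c)$ is valid.
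\end{theorem}

\begin{IEEEproof}
The ``if'' part is clear. Let $F$ be valid. When $X$ is empty, every
form is split. So \eqref{eq:sign}, \eqref{eq:normal} and
Proposition~\ref{prop:three} show that balancing $F$ for $Z$ keeps it
valid. This leaves $r_V$ unchanged for $V\ne Z$, and we repeat with each
variable as $Z$.
\end{IEEEproof}

\section{Techniques for Non-Shannon-type Inequalities}
\label{sec:rules}

The rules below are those of \cite{Kaced}. In both, $F$ is a split form.

\subsection{The Zhang--Yeung Technique}

\begin{mdframed}[nobreak=true]
\textsc{Rule ZY.} From a valid inequality
$F+\alpha I(Z\lon X|Y)\ge0$ with $\alpha\ge0$, infer $F\ge0$.
\end{mdframed}

\begin{IEEEproof}[Proof of correctness]
Passing from $p$ to $p(x,y)p(z|y)$ preserves $F$ and makes
$I(Z\lon X|Y)$ vanish. This is the usual copy argument \cite{ZY,DFZ}.
\end{IEEEproof}

\subsection{The Technique of Makarychev et al.}

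\begin{mdframed}[nobreak=true]
\textsc{Rule MMRV.} From a valid inequality $F\ge0$, infer
$F-r_Z(F)H(Z|Y)\ge0$.
\end{mdframed}

\begin{IEEEproof}[Proof of correctness]
By \eqref{eq:sign} and \eqref{eq:normal}, the premise is \eqref{A2} with
$\alpha=r_Z(F)\ge0$, and the conclusion is \eqref{B}. Apply
Proposition~\ref{prop:three}.
\end{IEEEproof}

\begin{example}
Take $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$, $\alpha=3$ and
\begin{align*}
b={}&I(Y_1\lon Y_2|X_1)+I(Y_1\lon Y_2|X_2)\\
&+I(X_1\lon X_2)-I(Y_1\lon Y_2)+I(Y_1\lon Y_2|Z)\\
&+I(Z\lon Y_1|Y_2)+I(Z\lon Y_2|Y_1).
\end{align*}
Then \eqref{B} is the five-variable inequality of \cite{MMRV}, and
\eqref{A1} and \eqref{A2} are the Shannon-type premises to which the two
rules are applied in \cite[Section~III]{Kaced}.
\end{example}

\section{Comparison of Proof Systems}\label{sec:comp}

We now come to the main theorem.

\begin{theorem}[Equivalence modulo balancing
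{\cite[Theorem~4]{Kaced}}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Suppose \textsc{Rule ZY} is applied to a premise balanced for $Z$.
Adding a suitable Shannon-type inequality to this premise gives a valid
premise from which \textsc{Rule MMRV} infers the same conclusion.
\item Suppose \textsc{Rule MMRV} is applied to any premise. Balancing
this premise for $Z$ gives a valid premise from which \textsc{Rule ZY}
infers the same conclusion.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In either case the conclusion is $b\ge0$, with $b$ split and balanced
for $Z$. The given premise is \eqref{A1} in the first case, and
\eqref{A2} in the second, where $\alpha\ge0$ by \eqref{eq:sign}. By
Proposition~\ref{prop:three}, both inequalities are valid.
\textsc{Rule ZY} takes \eqref{A1} to \eqref{B}, and \textsc{Rule MMRV}
takes \eqref{A2} to \eqref{B} because \eqref{A2} has $r_Z=\alpha$.
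Finally, by \eqref{eq:chain}, \eqref{A2} exceeds \eqref{A1} by
$\alpha H(Z|XY)$. This form is Shannon-type, and it is exactly what
balancing for $Z$ removes from \eqref{A2}.
\end{IEEEproof}

\begin{remark}
In the arXiv text of \cite{Kaced}, the last clause of the statement has
the two premises interchanged. We follow the direction proved there. It
is the only possible one, since a premise of \textsc{Rule MMRV}, such as
$H(Z)\ge0$, need not be balanced for $Z$.
\end{remark}

The theorem extends from single steps to derivations.

\begin{definition}
A \emph{proof system} keeps a pool of inequalities, initially the
Shannon-type ones. A step applies its rule, for some choice of $X,Y,Z$,
to a member of the cone spanned by the pool, and adds the conclusion to
the pool. An inequality is \emph{provable} if it lies in this cone after
finitely many steps. \textsc{Systems ZY+b} and \textsc{R+b} use
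\textsc{Rules ZY} and \textsc{MMRV} respectively, and balance each
conclusion for all variables before adding it.
\end{definition}

\begin{corollary}\label{cor:systems}
The two systems in each pair below prove the same inequalities.
\begin{enumerate}
\item \textsc{System ZY+b} and \textsc{System R+b}.
\item \textsc{Rule ZY} restricted to balanced premises, and
\textsc{Rule MMRV} restricted to premises balanced for every variable
other than $Z$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The Shannon-type cone is generated by the forms $H(V|V^c)$ together with
balanced forms \cite[Chapter~14]{Yeung}, and all four systems add only
balanced forms. Balancing for $Z$ is linear and sends each of these
generators to itself or to $0$, so it preserves the cone of every pool.
By Theorem~\ref{thm:main}, a step in one system can therefore be
repeated in its partner. The restrictions in the second pair are
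respected, since \eqref{A1} and \eqref{A2} have the same $r_V$ for
$V\ne Z$.

The only steps not covered are those of \textsc{ZY+b} whose premise is
not balanced for $Z$. By \eqref{eq:sign} and \eqref{eq:normal}, such a
premise is $b+rH(Z|Y)+\alpha I(Z\lon X|Y)$ with $r>0$. Adding
$\alpha H(Z|XY)$ and applying \textsc{Rule MMRV} gives $b$. This
suffices, because the balanced version of $b+rH(Z|Y)$ is that of $b$
plus $rI(Z\lon X|Y)$.
\end{IEEEproof}

Corollary~2 of \cite{Kaced} puts four such systems in a single list, and
there the restricted \textsc{Rule ZY} requires balance for $Z$ only.
About derivations we claim just the two equivalences above.

\section{Conclusion}

Modulo balancing for $Z$, the two rules and balancing itself are three
passages along the same chain
\[
b\;\le\;b+\alpha I(Z\lon X|Y)\;\le\;b+\alpha H(Z|Y).
\]
Balancing for $Z$ goes from the right to the middle, \textsc{Rule ZY}
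from the middle to the left, and \textsc{Rule MMRV} from the right to
the left. The chain rule shows that the first two compose to the third,
and one random hash shows that all three preserve validity.

\end{document}
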